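# Random Walks on Context Spaces: A Short Proof of the Co-occurrence Formula for Word Embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

Arora, Li, Liang, Ma and Risteski (2015) showed that in a loglinear random walk model of text, the log co-occurrence probability of two words is determined, up to $o(1)$, by the squared norm of the sum of their vectors. The hard part of their proof, and of its journal version, is a tail bound for the partition function. This paper gives a short, self-contained proof that needs no such bound. The square of the partition function is a sum of the same exponentials that form the main term of the theorem, so a single Taylor expansion gives both the main term and the variance of the partition function. After the word vectors are centered, the Cauchy–Schwarz inequality finishes the proof. The argument applies to fixed word vectors, and the Gaussian prior is used only to check three elementary properties of their norms and inner products.

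## 1 Introduction

Many word embeddings are trained by fitting inner products to logarithms of co-occurrence counts (Pennington et al., 2014; Levy and Goldberg, 2014). Arora et al. (2015) derived such a relation from a generative model. A hidden context $c\in\mathbb R^d$ drifts slowly and emits word $w$ with probability $\exp(\langle v_w,c\rangle)/Z_c$. Their main theorem says that, simultaneously for all pairs of words,

$$\log p(w,w')=\frac{\|v_w+v_{w'}\|^2}{2d}-2\log Z\pm o(1).$$

If the partition function $Z_c$ were constant, this would be a short calculation with a moment generating function. Most of the work in existing proofs goes into replacing $Z_c$ by a constant.

We show that the short calculation also justifies the replacement. The result is a proof of the full theorem, with a nonrandom $Z$ and an error that is uniform over all pairs. It uses only Taylor's formula, one Gaussian integral, and the inequalities of Markov, Chebyshev and Cauchy–Schwarz.

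The complete proof is Section A. Section B, which is not needed for it, gives a converse and treats the spherical model of the journal version (Arora et al., 2016).

## 2 The partition function: the obstacles and the shortcut

Let $n$ be the number of words. Two things stand in the way of treating $Z_c=\sum_w\exp(\langle v_w,c\rangle)$ as a constant. **Obstacle 1** is that the summands, viewed as functions of Gaussian word vectors, have heavy tails. **Obstacle 2** is that $Z_c$ appears in a denominator. The probabilities being estimated have order $n^{-2}$, so even rare contexts with a small $Z_c$ could matter.

**The original proof:** Arora et al. (2015) fix $c$ and compute the mean and variance of $Z_c$ over the word vectors. They then truncate the summands, apply Bernstein's inequality, and compare the truncated means for different contexts using concentration of $\|c\|$. Finally they split $p(w,w')$ into contributions from good and bad contexts and estimate each.

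**Later proofs:** The journal version (Arora et al., 2016) puts the contexts on the unit sphere and obtains explicit errors. It keeps the tail bound and the splitting, and treats the bad contexts separately for small and large $d$. The extensions by Bollegala et al. (2018; 2021) and Frandsen and Ge (2019) rest on the same kind of tail bound. Assylbekov and Takhanov (2019) estimate a variance over the word vectors in a related model, but do not derive an error bound uniform over all pairs.

### 2.1 Our treatment of Obstacles 1 and 2

For **Obstacle 1**, we fix the word vectors and average over the context. Then

$$\mathbb E_c[Z_c^2]=\sum_{w,w'}\mathbb E_c\exp(\langle v_w+v_{w'},c\rangle).$$

Each summand is the main term of the theorem, which has to be computed anyway. It nearly factors when $v_w$ and $v_{w'}$ are nearly orthogonal. Hence $\mathbb E[Z_c^2]\approx(\mathbb EZ_c)^2$.

For **Obstacle 2**, we translate the word vectors so that they sum to zero. This changes no probability, and it gives $Z_c\ge n$ for *every* context. A variance bound is then enough. The truncation, Bernstein's inequality, the concentration of $\|c\|$ and the splitting into good and bad contexts all disappear.

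These ideas have precedents. The second moment argument is that of Diaconis and Freedman (1984) for random projections of nearly orthogonal data, with real exponentials in place of characteristic functions. Centering is a standard normalization of loglinear models. Xu et al. (2023) use a weighted form of it for identifiability, and Mu et al. (2017) use centering to bring the partition function of trained embeddings closer to a constant.

The handling of the drift and the coordinatewise expansion in Lemma 4 come from Arora et al. (2015), and Cauchy–Schwarz is used for the bad contexts in Arora et al. (2016). Our contribution is to combine these ingredients so that no tail bound for $Z_c$ is needed. No result of these papers is assumed.

## 3 Generative model

The contexts form a stationary Markov chain in $\mathbb R^d$. Given the contexts, words are emitted independently according to

$$p(w\mid c)=\frac{\exp(\langle v_w,c\rangle)}{Z_c},\qquad Z_c=\sum_w\exp(\langle v_w,c\rangle).\tag{3.1}$$

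**Model details:** We use the general form of the model in Arora et al. (2015, Section 3 and footnote 1). Let $n\to\infty$, let $\log^2n\le d\le\sqrt n$, and fix a constant $\kappa>0$.

Under the stationary distribution, the coordinates of $c$ are independent and satisfy

$$\mathbb E[c_i]=0,\qquad \mathbb E[c_i^2]=1/d,\qquad |c_i|\le2/\sqrt d.\tag{3.2}$$

For some $\epsilon=o(1)$, the next context $c'$ satisfies

$$\mathbb E\big[\exp(4\kappa\|c'-c\|_1\log n)\mid c\big]\le1+\epsilon.\tag{3.3}$$

The word vectors are i.i.d. of the form $v_w=\sigma_wg_w$, where $g_w\sim N(0,I_d)$ and $\sigma_w$ is an independent scalar with $|\sigma_w|\le\kappa$.

In the original notation, $\sigma_w=s_w/\sqrt d$. That paper also assumes that the $c_i$ are symmetric and bounds the mean and variance of $s_w$; we need neither assumption. Its example of uniform coordinates should be taken on $[-\sqrt{3/d},\sqrt{3/d}]$ to match the variance $1/d$ used in its footnote and proof.

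## 4 Co-occurrence probability

**Notation** We write $p(w)$ for the probability of seeing $w$ at a given position, and $p(w,w')$ for that of seeing $w$ there and $w'$ next. The norm $\|\cdot\|$ is Euclidean. All $O(\cdot)$ and $o(\cdot)$ bounds are uniform over words, and may depend on $\kappa$. Sums over $w,w'$ include $w=w'$. Put

$$a_w=\exp(\|v_w\|^2/2d).$$

**Theorem 1** (Arora et al., 2015) *There is a nonrandom $Z$ such that, with probability $1-O(n^{-1/2})$ over the word vectors, all words $w,w'$ satisfy*

$$\log p(w,w')=\frac{\|v_w+v_{w'}\|^2}{2d}-2\log Z\pm o(1),\tag{4.1}$$

$$\log p(w)=\frac{\|v_w\|^2}{2d}-\log Z\pm o(1).\tag{4.2}$$

We prove these formulas for any fixed vectors and any number $Z$ with the following properties.

**Property P1 (size).** $\|v_w\|=O(\sqrt d)$ and $\|v_w\|_\infty=o(\log n)$.

**Property P2 (near orthogonality on average).** $\sum_{w,w'}|\langle v_w,v_{w'}\rangle|=o(n^2d)$.

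**Property P3 (choice of $Z$).** $Z=\sum_wa_w+o(n)$.

Note that P1 and P3 give $1\le a_w=O(1)$ and $Z=\Theta(n)$. Property P2 allows individual pairs, such as *king* and *queen*, to have an inner product of order $d$.

Conditioning on the two contexts gives

$$Z^2p(w,w')=\mathbb E\left[X\cdot\frac{Z^2}{Z_cZ_{c'}}\right],\qquad X:=\exp(\langle v_w,c\rangle+\langle v_{w'},c'\rangle).\tag{4.3}$$

The main term is $\mathbb EX$. To remove the fraction we use the following mean square estimate, which replaces the tail bound of the earlier proofs.

**Theorem 2** *If P1–P3 hold, then $\mathbb E_c[(Z_c-Z)^2]=o(n^2)$.*

This one estimate does not involve $w$ or $w'$, so it serves all $n^2$ pairs at once.

# Supplementary Material: Proofs and Complements

## A Proofs of Theorems 1 and 2

Theorem 1 is deduced from Theorem 2 and two lemmas. Lemma 3 checks P1–P3 for the prior, and Lemma 4 computes the main term. Section A.1 then obtains Theorem 2 from Lemma 4.

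**Proof** [Proof of Theorem 1] By Lemma 3 we may fix word vectors satisfying P1–P3.

Subtract the mean $m=\frac1n\sum_wv_w$ from every word vector. This leaves $p(w\mid c)$ unchanged, and it preserves P1 by the triangle inequality. By P2,

$$\|m\|^2=\frac1{n^2}\sum_{w,w'}\langle v_w,v_{w'}\rangle=o(d).$$

So every inner product $\langle v_w,v_{w'}\rangle$, including those with $w=w'$, changes by $O(\|m\|\sqrt d)=o(d)$. Thus P2 and P3 still hold with the same $Z$, and the right sides of (4.1) and (4.2) change by $o(1)$. We may therefore assume $m=0$. Then for every $c$,

$$Z_c\ge\sum_w(1+\langle v_w,c\rangle)=n.$$

Since $Z=O(n)$, it follows that

$$\frac{Z^2}{Z_cZ_{c'}}-1=\frac{Z-Z_c}{Z_c}+\frac Z{Z_c}\cdot\frac{Z-Z_{c'}}{Z_{c'}}=O\left(\frac{|Z_c-Z|+|Z_{c'}-Z|}n\right).$$

Insert this into (4.3) and apply Cauchy–Schwarz. As $c$ and $c'$ have the same distribution,

$$\big|Z^2p(w,w')-\mathbb EX\big|\le O(1/n)\sqrt{\mathbb E[X^2]\;\mathbb E[(Z_c-Z)^2]}.\tag{A.1}$$

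Lemma 4, applied to $2v_w$ and $2v_{w'}$, gives $\mathbb E[X^2]=O(1)$. By Theorem 2, the right side of (A.1) is then $o(1)$. Evaluating $\mathbb EX$ by Lemma 4, we get

$$Z^2p(w,w')=\exp(\|v_w+v_{w'}\|^2/2d)+o(1).$$

The exponential is at least $1$, so taking logarithms gives (4.1).

For a single word, put $Y=\exp(\langle v_w,c\rangle)$. The same bounds give

$$|Zp(w)-\mathbb EY|\le\frac1n\,\mathbb E\big[Y|Z_c-Z|\big]=o(1).$$

Since $\mathbb EY=a_w+o(1)$ by Lemma 4, this proves (4.2). ∎

**Lemma 3** *Let $Z=n\,\mathbb E[a_w]$, with the expectation taken under the prior. Then P1–P3 hold, with nonrandom bounds, with probability $1-O(n^{-1/2})$.*

**Proof** A standard normal variable $\gamma$ has $\mathbb Ee^{\lambda\gamma^2}=(1-2\lambda)^{-1/2}$ for $\lambda<1/2$. With $\lambda=1/4$, Markov's inequality gives

$$\Pr[|\gamma|>L]\le\sqrt2\,e^{-L^2/4},\qquad \Pr[\|g_w\|^2>r]\le2^{d/2}e^{-r/4}.\tag{A.2}$$

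Take $L=\log^{3/4}n$ and $r=4d$. Both bounds are $n^{-\omega(1)}$, because $d\ge\log^2n$.

Every coordinate of every $g_w$ is standard normal. So is $\langle g_w,g_{w'}\rangle/\|g_{w'}\|$ for $w\ne w'$, as one sees by conditioning on $g_{w'}$. A union bound over $O(n^2)$ events shows that, with probability $1-n^{-\omega(1)}$, all $w\neq w'$ satisfy

$$\|v_w\|\le2\kappa\sqrt d,\qquad\|v_w\|_\infty\le\kappa L,\qquad|\langle v_w,v_{w'}\rangle|\le2\kappa^2L\sqrt d=o(d).$$

This gives P1. It also gives P2, since the diagonal terms contribute only $O(nd)$.

Finally, the $a_w$ are i.i.d. with $\mathbb E[a_w^2]\le(1-2\kappa^2/d)^{-d/2}=O(1)$. By Chebyshev's inequality, $|\sum_wa_w-Z|\le n^{3/4}$ with probability $1-O(n^{-1/2})$. This gives P3. ∎

**Lemma 4** *If $x$ and $y$ have Euclidean norm $O(\sqrt d)$ and $\ell_\infty$ norm $o(\log n)$, then, uniformly in such $x,y$,*

$$\mathbb E\exp(\langle x,c\rangle+\langle y,c'\rangle)=\exp(\|x+y\|^2/2d)+o(1).$$

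**Proof** Put $u=x+y$, so that the exponent on the left is $\langle u,c\rangle+\langle y,c'-c\rangle$. For large $n$ we have $|\langle y,c'-c\rangle|\le4\kappa\|c'-c\|_1\log n$. Since $|e^t-1|\le e^{|t|}-1$, (3.3) shows that $\mathbb E[e^{\langle y,c'-c\rangle}\mid c]$ is within $\epsilon$ of $1$. By independence of the coordinates, the left side is therefore

$$(1\pm\epsilon)\prod_{i=1}^d\mathbb Ee^{u_ic_i}.$$

By (3.2) and $\sqrt d\ge\log n$, we have $|u_ic_i|\le2\|u\|_\infty/\sqrt d=o(1)$. The expansion $e^t=1+t+(1+o(1))t^2/2$ then gives, uniformly in $i$,

$$\log\mathbb Ee^{u_ic_i}=\log\left(1+(1+o(1))\frac{u_i^2}{2d}\right)=(1+o(1))\frac{u_i^2}{2d}.$$

Sum over $i$ and use $\|u\|^2/d=O(1)$. ∎

### A.1 The second moment of $Z_c$

**Proof** [Proof of Theorem 2] Apply Lemma 4 term by term with $y=0$, taking first $x=v_w$ and then $x=v_w+v_{w'}$:

$$\mathbb E[Z_c]=\sum_wa_w+o(n),\qquad \mathbb E[Z_c^2]=\sum_{w,w'}a_wa_{w'}e^{\langle v_w,v_{w'}\rangle/d}+o(n^2).$$

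By P1, each summand of the double sum equals $a_wa_{w'}+O(|\langle v_w,v_{w'}\rangle|/d)$. By P2, these errors add up to $o(n^2)$. Now P3 gives $\mathbb E[Z_c]=Z+o(n)$ and $\mathbb E[Z_c^2]=Z^2+o(n^2)$. Hence

$$\mathbb E[(Z_c-Z)^2]=\mathbb E[Z_c^2]-2Z\,\mathbb E[Z_c]+Z^2=o(n^2).\qquad∎$$

This completes the proof of Theorem 1.

## B A converse and the spherical model

### B.1 Necessity of P2 and P3

For vectors satisfying P1, the other two properties are exactly what the formulas require. Dümbgen and Del Conte-Zerial (2013) proved the analogous converse to the theorem of Diaconis and Freedman.

**Proposition 5** *Assume P1. If, for some $Z>0$, (4.1) holds for all $w\ne w'$ and (4.2) holds for all $w$, then P2 and P3 hold.*

**Proof** Exponentiating (4.2) and summing over $w$ gives P3. Put $t_{ww'}=\langle v_w,v_{w'}\rangle/d$. Exponentiate (4.1), sum over $w\ne w'$, and add the diagonal terms, which total $O(n)$. This gives

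$$\sum_{w,w'}a_wa_{w'}e^{t_{ww'}}\le Z^2+o(n^2)=\sum_{w,w'}a_wa_{w'}+o(n^2).$$

On the bounded range of the $t_{ww'}$ we have $e^t\ge1+t+\beta t^2$ for a constant $\beta>0$. The linear terms contribute $\|\sum_wa_wv_w\|^2/d\ge0$. Since $a_w\ge1$, we conclude that $\sum t_{ww'}^2=o(n^2)$. Cauchy–Schwarz gives P2. ∎

### B.2 Explicit errors on the sphere

Arora et al. (2016) take $c$ uniform on the unit sphere, with steps $\|c'-c\|\le\epsilon/\sqrt d$. Under the prior, their error is $\widetilde O(1/\sqrt n)+\widetilde O(1/d)+O(\epsilon)$. Inequality (A.1) recovers this error from their mean and variance calculation alone. It does not recover their superpolynomially small tail bound for $Z_c$, and the failure probability below is correspondingly larger.

**Theorem 6** *In the spherical model, let $\log n\le d\le n$, $\epsilon=o(1)$ and $Z=n\,\mathbb Ee^{\sigma_w^2/2}$. With probability $1-O(1/\log^2n)$, formulas (4.1) and (4.2) hold for all words with error $O(\log n/\sqrt n+1/d+\epsilon)$.*

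**Proof** Given the $\sigma_w$, the mean $m$ is a standard Gaussian vector multiplied by a factor of at most $\kappa/\sqrt n$. Apply (A.2) with $r=12d$ to this vector and to each $g_w$. With probability $1-O(1/n)$, we get $\|m\|=O(1)$ and $\|v_w\|=O(\sqrt d)$ for all $w$. By convexity, $Z_c\ge ne^{\langle m,c\rangle}=\Omega(n)$ for every unit $c$. So (A.1) holds without centering.

For a fixed unit $c$, the summands of $Z_c$ are independent, with mean $Z/n$ and second moment at most $e^{2\kappa^2}$. Averaging over $c$ and applying Markov's inequality gives $\mathbb E_c[(Z_c-Z)^2]\le n\log^2n$ with probability $1-O(1/\log^2n)$.

On the sphere, the odd moments of $\langle u,c\rangle$ vanish and

$$\mathbb E\langle u,c\rangle^{2k}=\|u\|^{2k}\prod_{j=0}^{k-1}\frac{2j+1}{d+2j}.$$

For $t=\|u\|^2/2d=O(1)$, this gives

$$\mathbb Ee^{\langle u,c\rangle}=\sum_{k\ge0}\frac{t^k}{k!}\prod_{j=0}^{k-1}\frac1{1+2j/d}=e^t+O(1/d),$$

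because the last product lies between $1-k(k-1)/d$ and $1$.

Since $\langle v_{w'},c'-c\rangle=O(\epsilon)$, we obtain

$$\mathbb EX=\exp(\|v_w+v_{w'}\|^2/2d)+O(1/d+\epsilon),\qquad\mathbb E[X^2]=O(1).$$

Substituting into (A.1) and taking logarithms proves (4.1) with the stated error. For (4.2), apply the same estimates to $|Zp(w)-\mathbb EY|\le O(1/n)\,\mathbb E[Y|Z_c-Z|]$, where $Y=\exp(\langle v_w,c\rangle)$. ∎
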